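\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.75em}{0.75em}\smallskip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
\Large\bf $\ell_{1}^{2}-\eta\ell_{2}^{2}$ regularization and sparse least squares\\ beyond the restricted condition number
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
This paper studies how closely $\ell_{1}^{2}-\eta\ell_{2}^{2}$ regularization, and an algorithm derived from it, can reproduce $\ell_0$-constrained least squares for an ill-conditioned operator $A$ with $N$ columns. The aim is a vector with at most $M$ nonzero entries whose residual is no larger than that of any $s$-sparse vector. The known general guarantees require $M$ to be at least proportional to $s$ times the restricted condition number. We prove that, for rational data, such a vector can be computed in polynomial time whenever every $M$ columns are linearly independent and have a pseudoinverse of stable rank at least $403s$. This replaces the largest restricted eigenvalue by a harmonic mean and allows arbitrarily large condition numbers. The threshold cannot be lowered to $s^{1-\epsilon}$ unless ${\rm P}={\rm NP}$. Under a compatibility condition and a bound on the small restricted eigenvalues, we also show that iterated regularization with several copies of the penalty matches the optimal residual up to a geometrically decreasing error, whichever local minimizers are chosen. Finally, let $A=K\Phi$ with $K$ arbitrary and $\Phi$ Gaussian. With high probability, either least squares already has a solution with $\mathcal{O}(s\log(eN/s))$ nonzero entries, or both methods work with this many, however fast the singular values of $K$ decay.
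\end{quote}

\section{Introduction}\label{sec1}

We consider a discretized ill-posed equation
\begin{equation}\label{equ1.1}
Ax=y,
\end{equation}
where $A:\mathbb{R}^N\rightarrow Y$ is linear, $Y$ is a real Hilbert space, and the unknown has at most $s$ nonzero entries, $1\le s\le N$. Only perturbed data $y^{\delta}$ are available. The most direct use of the sparsity information is to solve
\begin{equation}\label{equ1.2}
f_s:=\min_{\|x\|_{\ell_0}\le s}f(x),\qquad f(x):=\|Ax-y^{\delta}\|_Y^2 .
\end{equation}
This problem is NP-hard \cite{N95}, and non-convex penalties are designed as substitutes for it. Li and Ding \cite{LD25} proposed the penalty
\begin{equation}\label{equ1.3}
\mathcal{R}_{\alpha,\beta}(x)=\alpha\|x\|_{\ell_1}^2-\beta\|x\|_{\ell_2}^2,\qquad \eta=\beta/\alpha\in(0,1].
\end{equation}
For $\eta<1$ they proved that global minimizers of the Tikhonov functional are finitely supported and, under a source condition, have error $\mathcal{O}(\delta)$. Their experiments suggest that the penalty remains effective for ill-conditioned operators. The later guarantees of Yu and Huang \cite{YH26} concern global minimizers under null space or restricted isometry conditions.

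These results leave open whether the method can actually take the place of \eqref{equ1.2} when $A$ is ill-conditioned. We ask this in a strict form: for arbitrary data $y^\delta$, compute $\widehat{x}$ with
\begin{equation}\label{equ1.4}
f(\widehat{x})\le f_s\quad\text{and}\quad \|\widehat{x}\|_{\ell_0}\le M,
\end{equation}
where $M$ is as small as possible. No loss in the residual is allowed.

\subsection{Some algorithms for sparse least squares}

The usual parameter for \eqref{equ1.4} is the restricted condition number $\kappa_M$. It is the ratio of the largest to the smallest value of $\|Ah\|_Y^2$ over $M$-sparse unit vectors. Write $\kappa=\kappa_{M+s}$. The value $f_s+\epsilon$ is reached by greedy selection when $M\gtrsim s\kappa\log(f(0)/\epsilon)$ \cite{N95,SSZ10}, and by iterative hard thresholding when $M\gtrsim s\kappa^2$ \cite{JTK14}. Liu and Barber \cite{LB20} and Axiotis and Sviridenko \cite{AS21,AS22} improved the requirement to
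\begin{equation}\label{equ1.5}
M\gtrsim s\,\kappa_{M+s},
\end{equation}
also for general convex losses. In some of these results the numerator of $\kappa$ can be replaced by the largest squared column norm. Lin, Mirrokni and Woodruff \cite{LMW26} showed, under a small-set expansion hypothesis, that no power $\kappa^{1-\epsilon}$ can replace $\kappa$ in \eqref{equ1.5}.

For ill-posed problems \eqref{equ1.5} can be empty, because $\kappa_M$ may grow faster than $M$ (Remark \ref{rem6.3}). The results we know that tolerate large eigenvalues address other or more special questions. Kelner, Koehler, Meka and Rohatgi \cite{KKMR23,KKMR24} allow outlying eigenvalues of a population covariance and bound the statistical prediction error. Siegel and Xu \cite{SX22} bound the greedy error by the entropy of the convex hull of the columns, rather than by $f_s$. For sparse ridge regression there are bounds in terms of the rank \cite{AAE22,YL26}. Determinantal sampling gives bounds in terms of the effective dimension for the related problem of Bayesian design \cite{DLM20}.

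\subsection{Contribution and organization}

Our starting point is that the term $-\beta\|x\|_{\ell_2}^2$ creates negative curvature in the directions that $A$ damps strongly. Hence small eigenvalues force sparsity, and the size of the large ones plays no role. For an index set $U$, let $\lambda_1(U)\le\dots\le\lambda_{|U|}(U)$ be the eigenvalues of $A_U^*A_U$, where $A_U$ consists of the columns indexed by $U$. If $\lambda_1(U)>0$, put
\begin{equation}\label{equ1.6}
\sr(U):=\sum_{j=1}^{|U|}\frac{\lambda_1(U)}{\lambda_j(U)}=\frac{\|A_U^{\dagger}\|_F^2}{\|A_U^{\dagger}\|^2}.
\end{equation}
This is the stable rank of the pseudoinverse $A_U^\dagger$. We prove three results.

\textbullet\ The main result is Theorem \ref{the5.7}. If $M\le N$ and
\begin{equation}\label{equ1.7}
\lambda_1(U)>0\quad\text{and}\quad\sr(U)\ge 403\,s\qquad\text{for all }|U|=M,
\end{equation}
then \eqref{equ1.4} can be solved in deterministic polynomial time for rational data. Since $\sr(U)\ge M/\kappa_M$, this contains the least squares case of \eqref{equ1.5}, up to the numerical constant. Unlike \eqref{equ1.5}, it does not bound $\kappa_M$: if $r$ eigenvalues of each submatrix are arbitrarily large, they lower $\sr(U)$ by at most $r$. Unless ${\rm P}={\rm NP}$, the threshold $403s$ cannot be replaced by $s^{1-\epsilon}$ (Proposition \ref{pro5.9}).

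\textbullet\ The penalty \eqref{equ1.3} itself gives a variational counterpart (Theorem \ref{the4.1}). We split the unknown into $k$ summands, penalize each one, and iterate. Under a compatibility condition and a bound on $\lambda_{k+1}$, every sequence of local minimizers is sparse and matches $f_s$ up to a geometrically decreasing error. The parameters do not depend on the data or on the noise level.

\textbullet\ Let $A=K\Phi$, where $K$ is any linear operator and $\Phi$ is a Gaussian matrix. With high probability, both methods work with $\mathcal{O}(s\log(eN/s))$ nonzero entries for all data, except in trivial cases where least squares is already this sparse (Theorem \ref{the6.2}). The constant is absolute, so the bound does not depend on the degree of ill-posedness of $K$.

Several ingredients have precedents. Second-order conditions were used to prove sparsity of local minimizers in \cite{YLHX15}; see also \cite{PP20}. Shrinking $\ell_1$-balls and thresholding between stages occur in sparse stochastic optimization \cite{ANW12,JKT23}. Our pruning step is related to backward elimination \cite{HS93} and to the use of the trace of an inverse in column selection \cite{AB13}. It takes the role usually played by Maurey's sampling lemma \cite{P81}. We have not optimized any constant.

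Section \ref{sec2} collects notation and two elementary facts. Section \ref{sec3} studies local minimizers of the split functional, and Section \ref{sec4} analyzes its iteration. Section \ref{sec5} develops the polynomial-time algorithm and proves the main result. Section \ref{sec6} treats examples.

\section{Preliminaries}\label{sec2}

We write $G_S=A_S^*A_S$ and always number eigenvalues in increasing order. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. The operator $\mathbb{T}_s$ keeps $s$ entries of largest modulus and sets the others to zero, with ties broken arbitrarily.

\begin{definition}\label{def2.1}
Let $\|h\|_{(s)}$ be the sum of the $s$ largest moduli of the entries of $h$, and put
\[
\mathcal{C}_s:=\{h\in\mathbb{R}^N\mid \|h\|_{\ell_1}\le 12\|h\|_{(s)}\}.
\]
If $\lambda_1(S)>0$, put $\tau(S):=\sum_{j=2}^{|S|}\lambda_j(S)^{-1}$.
\end{definition}

Note that $\|h\|_{(s)}\le\sqrt{s}\,\|h\|_{\ell_2}$. An inequality $\|Ah\|_Y\ge\gamma\|h\|_{(s)}$ on $\mathcal{C}_s$ is a compatibility condition in the sense of \cite{GB09}. We recall Cauchy's interlacing theorem.

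\begin{lemma}\label{lem2.2}
\textbf{(Interlacing)} Suppose that a quadratic form with eigenvalues $\lambda_j$ is restricted to a subspace of codimension $d$. The eigenvalues $\mu_j$ of the restriction satisfy $\lambda_j\le\mu_j\le\lambda_{j+d}$. In particular, $\tau(S)\le\tau(U)$ if $S\subset U$ and $\lambda_1(U)>0$.
\end{lemma}

\begin{lemma}\label{lem2.3}
\textbf{(Thresholding)} If $x$ is $s$-sparse, then $\|\mathbb{T}_sz-x\|_{\ell_1}\le3\|z-x\|_{(s)}$ for every $z\in\mathbb{R}^N$.
\end{lemma}

\begin{proof}
Let $I$ be the set of $s$ retained indices, choose $J\supset\supp(x)$ with $|J|=s$, and put $h=z-x$. Then
\[
\|\mathbb{T}_sz-x\|_{\ell_1}=\|h_I\|_{\ell_1}+\|x_{J\setminus I}\|_{\ell_1}
\le\|h_I\|_{\ell_1}+\|h_{J\setminus I}\|_{\ell_1}+\|z_{J\setminus I}\|_{\ell_1}.
\]
Since $|J\setminus I|=|I\setminus J|$, the last term is at most $\|z_{I\setminus J}\|_{\ell_1}=\|h_{I\setminus J}\|_{\ell_1}$. Thus each of the three terms is at most $\|h\|_{(s)}$.
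\end{proof}

\section{Properties of regularized solutions}\label{sec3}

Fix an integer $k\ge1$ and parameters $0<2\beta\le\alpha$, so that $0<\eta\le1/2$. For a center $v\in\mathbb{R}^N$, define
\begin{equation}\label{equ3.1}
\mathcal{J}_v(u_1,\dots,u_k):=\frac12f(v+u_1+\dots+u_k)+\sum_{j=1}^k\mathcal{R}_{\alpha,\beta}(u_j),\qquad u_j\in\mathbb{R}^N.
\end{equation}
For $k=1$ and $v=0$ this is the functional of \cite{LD25}. It is continuous, and it is coercive because $\mathcal{R}_{\alpha,\beta}(u)\ge\frac{\alpha}{2}\|u\|_{\ell_1}^2$. Hence it has a minimizer. We call $z=v+\sum_ju_j$ a \emph{regularized solution with center $v$} if $(u_1,\dots,u_k)$ is any local minimizer.

\begin{proposition}\label{pro3.1}
\textbf{(Sparsity)} Let $k<n\le N$, and assume that $\lambda_{k+1}(S)<2\beta$ for all $|S|=n$. Then every regularized solution with center $v$ satisfies $\|z-v\|_{\ell_0}<n$.
\end{proposition}

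\begin{proof}
Otherwise the union of the supports of the $u_j$ contains a set $S$ of size $n$. Partition it into sets $S_j\subset\supp(u_j)$, $j=1,\dots,k$, some possibly empty. The span of the first $k+1$ eigenvectors of $G_S$ contains a vector $h\ne0$ that satisfies the $k$ equations
\[
\sum_{i\in S_j}\sign(u_{j,i})\,h_i=0,\qquad j=1,\dots,k.
\]
For small $|t|$ we have $\|u_j+th_{S_j}\|_{\ell_1}=\|u_j\|_{\ell_1}$. Therefore $\mathcal{J}_v(u_1+th_{S_1},\dots,u_k+th_{S_k})$ is a quadratic polynomial in $t$ near $0$. Its leading coefficient is
\[
\tfrac12\|Ah\|_Y^2-\beta\|h\|_{\ell_2}^2\le\left(\tfrac12\lambda_{k+1}(S)-\beta\right)\|h\|_{\ell_2}^2<0,
\]
which contradicts local minimality.
\end{proof}

\begin{remark}\label{rem3.2}
If $A^*A$ has $r$ eigenvalues greater than or equal to $2\beta$, interlacing and Proposition \ref{pro3.1} give $\|z-v\|_{\ell_0}\le r+k$. For $k=1$ this is a quantitative form of the sparsity result in \cite{LD25}. The concave term is needed: for $\beta=0$, $A=I$, $v=0$ and $y^\delta=(1,\dots,1)$, the solution $z$ is unique and nonzero, so by symmetry it has full support.
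\end{remark}

The next inequality compares a regularized solution with any other vector.

\begin{lemma}\label{lem3.3}
Let $z=v+\sum_ju_j$ be a regularized solution and let $m=\sum_j\|u_j\|_{\ell_1}$. For every $x\in\mathbb{R}^N$,
\begin{equation}\label{equ3.2}
f(z)+\|A(z-x)\|_Y^2\le f(x)+\frac{2\alpha}{k}\,m\left(2\|x-v\|_{\ell_1}-m\right)
\le f(x)+\frac{2\alpha}{k}\|x-v\|_{\ell_1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi=A^*(y^\delta-Az)$ and $m_j=\|u_j\|_{\ell_1}$. Differentiating $\mathcal{J}_v$ along $u_j\mapsto(1+t)u_j$ gives $\langle\xi,u_j\rangle=2\mathcal{R}_{\alpha,\beta}(u_j)\ge\alpha m_j^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{equ3.3}
\langle\xi,z-v\rangle\ge\alpha m^2/k.
\end{equation}
The one-sided derivative of $\mathcal{R}_{\alpha,\beta}$ at $u_j$ in the coordinate direction $\pm e_i$ has modulus $2\alpha m_j-2\beta|u_{j,i}|\le2\alpha m_j$. Local minimality therefore yields $|\xi_i|\le2\alpha m_j$ for all $i,j$. Averaging over $j$, we obtain
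\begin{equation}\label{equ3.4}
\|\xi\|_{\ell_\infty}\le2\alpha m/k.
\end{equation}
The first inequality in \eqref{equ3.2} follows by inserting \eqref{equ3.3} and \eqref{equ3.4} into the identity
\[
f(z)+\|A(z-x)\|_Y^2=f(x)+2\langle\xi,x-v\rangle-2\langle\xi,z-v\rangle .
\]
The second follows by maximizing over $m$.
\end{proof}

\section{Iterated regularization via hard thresholding}\label{sec4}

The error term in \eqref{equ3.2} is quadratic in the distance from the center, because the $\ell_1$-norm in the penalty is squared. Moving the center can therefore reduce the error geometrically while $\alpha$ and $\beta$ stay fixed. This gives Algorithm \ref{alg1}.

\begin{algorithm}
\caption{Iterated $\ell_1^2-\eta\ell_2^2$ regularization}\label{alg1}
\begin{algorithmic}
\STATE{\textbf{Initialization}: $v^0=0$.}
\STATE{\textbf{General step}: for $t=0,1,2,\dots$}
\STATE{\qquad 1: let $z^t$ be any regularized solution with center $v^t$;}
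\STATE{\qquad 2: set $v^{t+1}=\mathbb{T}_sz^t$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{the4.1}
Let $k<n\le N$ and $\gamma>0$. Assume that $\|Ah\|_Y\ge\gamma\|h\|_{(s)}$ for all $h\in\mathcal{C}_s$ with $\|h\|_{\ell_0}\le n+2s$, and that
\begin{equation}\label{equ4.1}
\max_{|S|=n}\lambda_{k+1}(S)<2\beta\le\alpha\le\frac{k\gamma^2}{32}.
\end{equation}
Then, for all data $y^\delta$, every sequence generated by Algorithm \ref{alg1} satisfies $\|z^t\|_{\ell_0}<n+s$ and
\[
\min_{0\le l\le t}f(z^l)\le f(x)+\frac{2\alpha}{k}\left(\frac{9}{16}\right)^t\|x\|_{\ell_1}^2
\]
for every $s$-sparse $x$ and every $t\ge0$.
\end{theorem}

\begin{proof}
The support bound follows from Proposition \ref{pro3.1}, since $v^t$ is $s$-sparse. For the second assertion we may assume that $f(z^l)>f(x)$ for all $l\le t$. Fix such an $l$, and put $R_l=\|x-v^l\|_{\ell_1}$ and $h=z^l-x$. Lemma \ref{lem3.3} gives $m\le2R_l$ and
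\[
\|h\|_{\ell_1}\le m+R_l\le3R_l,\qquad \|Ah\|_Y^2\le\frac{2\alpha}{k}R_l^2\le\frac{\gamma^2R_l^2}{16}.
\]
Moreover, $\|h\|_{\ell_0}\le n+2s$. If $\|h\|_{(s)}>R_l/4$, then $h\in\mathcal{C}_s$ and $\|Ah\|_Y>\gamma R_l/4$, a contradiction. Thus $\|h\|_{(s)}\le R_l/4$, and Lemma \ref{lem2.3} yields $R_{l+1}\le\frac34R_l$. Consequently $R_t\le(3/4)^t\|x\|_{\ell_1}$. Applying \eqref{equ3.2} to $z^t$ completes the proof.
\end{proof}

\section{Pruning method via a trace potential}\label{sec5}

Theorem \ref{the4.1} does not bound the time needed to find a local minimizer, and it requires one value of $\beta$ to suit all supports. In this section we remove both restrictions. As in the projected gradient formulation of \cite{LD25}, the $\ell_1^2$ term becomes a constraint $\|u\|_{\ell_1}\le R$. We then replace the concave term by an explicit pruning step, which adapts to the spectrum of the current support. The resulting algorithm solves only convex problems.

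\subsection{Pruning on a face of the $\ell_1$-ball}\label{sec5.1}

Fix $v$ and write $g(u)=f(v+u)$. For $u\ne0$ with support $S$ and signs $\varepsilon_i$, $i\in S$, put
\begin{align*}
\Delta(u)&=\Big\{w\ \Big|\ \supp(w)\subset S,\ \varepsilon_iw_i\ge0\ (i\in S),\ \sum_{i\in S}\varepsilon_iw_i=\|u\|_{\ell_1}\Big\},\\
H(u)&=\Big\{h\ \Big|\ \supp(h)\subset S,\ \sum_{i\in S}\varepsilon_ih_i=0\Big\}.
\end{align*}
Thus $\Delta(u)$ is a simplex containing $u$ in its relative interior, and $H(u)$ is its space of directions.

\begin{definition}\label{def5.1}
A vector $u\neq0$ is called reduced if $\lambda_1(\supp(u))>0$ and $u$ minimizes $g$ on $\Delta(u)$.
\end{definition}

If $u$ is reduced, then $\nabla g(u)$ is orthogonal to $H(u)$. Hence
\begin{equation}\label{equ5.1}
g(w)=g(u)+\|A(w-u)\|_Y^2\qquad\text{for all }w\in\Delta(u).
\end{equation}
Whenever $\lambda_1(\supp(u))>0$, define
\[
c_i(u):=\max\{h_i^2\mid h\in H(u),\ \|Ah\|_Y\le1\},\qquad T(u):=\sum_ic_i(u).
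\]
If $H(u)\neq\{0\}$ and the columns of $Q$ form a basis of $H(u)$, then the $c_i(u)$ are the diagonal entries of $Q(Q^{\top}A^*AQ)^{-1}Q^{\top}$. Choosing the basis orthonormal and applying Lemma \ref{lem2.2} with $d=1$, we obtain
\begin{equation}\label{equ5.2}
T(u)=\tr\left((Q^{\top}A^*AQ)^{-1}\right)\ge\tau(\supp(u)).
\end{equation}
If $w\in\Delta(u)$, then $\Delta(w)\subset\Delta(u)$ and $H(w)\subset H(u)$. In particular, $c_i(w)\le c_i(u)$ for every $i$.

Let $u$ be reduced with $\|u\|_{\ell_0}\ge2$, and put $\rho=\|u\|_{\ell_1}$. The numbers $|u_i|/\rho$ and $c_i(u)/T(u)$ both sum to one over $\supp(u)$. So there is an index $i$ with
\begin{equation}\label{equ5.3}
0<\frac{|u_i|}{\rho}\le\frac{c_i(u)}{T(u)}.
\end{equation}
A \emph{pruning step} chooses such an index, sets $\theta=2|u_i|/c_i(u)$, and computes
\begin{equation}\label{equ5.4}
w=\arg\min_{p\in\Delta(u)}\{g(p)+2\theta|p_i|\},\qquad u^+=\arg\min_{p\in\Delta(w)}g(p).
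\end{equation}
Both problems are strictly convex quadratic programs, since $|p_i|=\varepsilon_ip_i$ on $\Delta(u)$. The step need not remove the index $i$ itself. What it guarantees is that $c_i$ is at least halved.

\begin{lemma}\label{lem5.2}
The vector $u^+$ is reduced, belongs to $\Delta(u)$, and has strictly smaller support than $u$. Moreover,
\begin{equation}\label{equ5.5}
T(u^+)\le T(u)-\frac{c_i(u)}{2},\qquad g(u^+)-g(u)\le\frac{2\rho^2c_i(u)}{T(u)^2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta(u^+)\subset\Delta(w)\subset\Delta(u)$, so $u^+$ is reduced. By \eqref{equ5.1}, the optimality condition for $w$ reads
\begin{equation}\label{equ5.6}
\langle A(w-u),A(p-w)\rangle_Y+\theta\varepsilon_i(p_i-w_i)\ge0\qquad\text{for all }p\in\Delta(u).
\end{equation}
Taking $p=u$ and using \eqref{equ5.3}, we find
\begin{equation}\label{equ5.7}
\|A(w-u)\|_Y^2\le\theta|u_i|=\frac{2u_i^2}{c_i(u)}\le\frac{2\rho^2c_i(u)}{T(u)^2}.
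\end{equation}
Since $g(u^+)\le g(w)$, this and \eqref{equ5.1} prove the second inequality in \eqref{equ5.5}.

Next, let $h\in H(w)$ with $\|Ah\|_Y\le1$. For small $t>0$, both $p=w\pm th$ are admissible in \eqref{equ5.6}. Hence
\[
\theta|h_i|=|\langle A(w-u),Ah\rangle_Y|\le\|A(w-u)\|_Y .
\]
Together with \eqref{equ5.7}, this gives $c_i(w)\le|u_i|/\theta=c_i(u)/2$. No other $c_j$ increases, so $T(u^+)\le T(w)\le T(u)-c_i(u)/2$. Finally, $T$ depends only on the support and the signs. As it has decreased, the support has become smaller.
\end{proof}

\begin{proposition}\label{pro5.3}
Let $n\ge2$, and let $u^0$ be reduced with $\|u^0\|_{\ell_0}\ge n$. Apply pruning steps until a vector $u^q$ with $\|u^q\|_{\ell_0}<n$ is reached. Then $q\le N$, $\|u^q\|_{\ell_1}=\|u^0\|_{\ell_1}$, and there is a set $S\supset\supp(u^q)$ with $|S|=n$ and $\lambda_1(S)>0$ such that
\begin{equation}\label{equ5.8}
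g(u^q)-g(u^0)=\|A(u^q-u^0)\|_Y^2\le\frac{6\|u^0\|_{\ell_1}^2}{\tau(S)}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem5.2}, $q\le N$ and all iterates lie in $\Delta(u^0)$. Thus they have the same norm $\rho=\|u^0\|_{\ell_1}$, and the equality in \eqref{equ5.8} follows from \eqref{equ5.1}. Put $T_l=T(u^l)$, which is positive for $l\le q-1$. For $l\le q-2$, the two inequalities in \eqref{equ5.5} give
\[
g(u^{l+1})-g(u^l)\le4\rho^2\,\frac{T_l-T_{l+1}}{T_l^2}\le4\rho^2\left(\frac1{T_{l+1}}-\frac1{T_l}\right).
\]
The last step increases $g$ by at most $2\rho^2/T_{q-1}$, because $c_i\le T$. Summation yields $g(u^q)-g(u^0)\le6\rho^2/T_{q-1}$.

Choose $S$ of size $n$ with $\supp(u^q)\subset S\subset\supp(u^{q-1})$. Then $\lambda_1(S)>0$, and $T_{q-1}\ge\tau(S)$ by \eqref{equ5.2} and Lemma \ref{lem2.2}.
\end{proof}

The set $S$ in \eqref{equ5.8} contains the final support. This will allow us to compare the pruning error with the stability of $A$ on nearly the same set of columns.

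\subsection{Choice of the radius}\label{sec5.2}

We shrink the radius by a fixed factor in each round, so no discrepancy principle is needed. The method is stated in Algorithm \ref{alg2}.

\begin{algorithm}
\caption{Pruning algorithm for problem \eqref{equ1.4}}\label{alg2}
\begin{algorithmic}
\STATE{\textbf{Initialization}: choose $n\ge2$, $R_0>0$ and $t_*\in\mathbb{N}$; set $v^0=0$.}
\STATE{\textbf{General step}: for $t=0,\dots,t_*-1$}
\STATE{\qquad 1: minimize $f(v^t+u)$ over $\|u\|_{\ell_1}\le R_t$, choosing a minimizer $u^0$ that is supported on linearly independent columns;}
\STATE{\qquad 2: starting from $u=u^0$, apply pruning steps while $\|u\|_{\ell_0}\ge n$;}
\STATE{\qquad 3: set $z^t=v^t+u$, $v^{t+1}=\mathbb{T}_sz^t$ and $R_{t+1}=\frac34R_t$.}
\STATE{\textbf{Output}: let $z^{t_*}$ minimize $f$ among the vectors supported in $\supp(v^{t_*})$; return a vector $\widehat x\in\{z^0,\dots,z^{t_*}\}$ with the smallest value of $f$.}
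\end{algorithmic}
\end{algorithm}

The choice in Step 1 is always possible. Given any minimizer $\overline{u}$, take a basic optimal solution of the linear program $\min\{\|u\|_{\ell_1}\mid Au=A\overline{u}\}$. If $u^0\ne0$, it is reduced, because $\Delta(u^0)$ lies in the ball.

\begin{condition}\label{con5.4}
For every set $S$ with $|S|=n$ and $\lambda_1(S)>0$, and every $h\in\mathcal{C}_s$ with at most $2s$ nonzero entries outside $S$,
\[
400\,\|h\|_{(s)}^2\le\tau(S)\,\|Ah\|_Y^2 .
\]
\end{condition}

Since $\tau(S)\ge k/\lambda_{k+1}(S)$, the hypotheses of Theorem \ref{the4.1} imply this inequality with $32$ in place of $400$. Up to the constant, Condition \ref{con5.4} is therefore the weaker assumption.

\begin{lemma}\label{lem5.5}
Assume Condition \ref{con5.4}, and let $t<t_*$. If $x$ is $s$-sparse, $\|x-v^t\|_{\ell_1}\le R_t$ and $f(z^t)>f(x)$, then $\|x-v^{t+1}\|_{\ell_1}\le R_{t+1}$.
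\end{lemma}

\begin{proof}
Put $\overline{z}=v^t+u^0$. As $x-v^t$ is feasible in Step 1, we have $\langle\nabla f(\overline z),x-\overline z\rangle\ge0$. Hence
\[
f(\overline{z})+\|A(x-\overline{z})\|_Y^2\le f(x)<f(z^t).
\]
In particular, at least one pruning step was performed. With $S$ from Proposition \ref{pro5.3}, we obtain
\[
\|A(x-\overline{z})\|_Y^2\le f(z^t)-f(\overline z)=\|A(z^t-\overline{z})\|_Y^2\le6R_t^2/\tau(S).
\]
By the triangle inequality, $h=z^t-x$ satisfies $\tau(S)\|Ah\|_Y^2\le24R_t^2$ and $\|h\|_{\ell_1}\le2R_t$. Outside $S$ it agrees with $v^t-x$, which is $2s$-sparse. If $\|h\|_{(s)}>R_t/4$, then $h\in\mathcal{C}_s$, and Condition \ref{con5.4} gives $25R_t^2<24R_t^2$. Therefore $\|h\|_{(s)}\le R_t/4$, and Lemma \ref{lem2.3} finishes the proof.
\end{proof}

\begin{theorem}\label{the5.6}
Assume Condition \ref{con5.4}.

(a) Let $x^*$ solve \eqref{equ1.2}. If $\|x^*\|_{\ell_1}\le R_0$ and $(3/4)^{t_*}R_0<|x_i^*|$ for all $i\in\supp(x^*)$, then Algorithm \ref{alg2} returns $\widehat x$ with
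\[
f(\widehat{x})\le f_s\quad\text{and}\quad\|\widehat{x}\|_{\ell_0}<n+s.
\]
It solves $\mathcal{O}(Nt_*)$ convex quadratic or linear programs.

(b) If $A$ is a rational matrix and $y^\delta$ is a rational vector, then such $R_0$ and $t_*$ can be computed from the input, and the algorithm runs in time polynomial in the input length.
\end{theorem}

\begin{proof}
(a) The support bound and the number of programs follow from the construction. If $f(z^t)\le f(x^*)$ for some $t<t_*$, we are done. Otherwise Lemma \ref{lem5.5} and induction give $\|x^*-v^{t_*}\|_{\ell_1}\le(3/4)^{t_*}R_0$. This forces $\supp(x^*)\subset\supp(v^{t_*})$, so $f(z^{t_*})\le f(x^*)$.

(b) After multiplying $A$ and $y^\delta$ by a common factor, we may assume that they are integral. By Hadamard's inequality, we can compute an integer $b$, polynomially bounded in the input length, such that $2^b$ bounds the moduli of all minors of $(A^*A,\ A^*y^\delta)$ and of the determinants of all matrices
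\[
B_{S,\varepsilon}=\begin{pmatrix}G_S&\varepsilon\\ \varepsilon^{\top}&0\end{pmatrix},\qquad\varepsilon\in\{\pm1\}^S .
\]
Choose $x^*$ with minimal support. Its columns are linearly independent and it solves the normal equations on that support. By Cramer's rule, its nonzero entries have modulus in $[2^{-b},2^b]$. Hence $R_0=s2^b$ and some $t_*=\mathcal{O}(b+\log s)$ satisfy (a).

Rational convex quadratic programs can be solved exactly in polynomial time \cite{KTK80}. Basic optimal solutions of linear programs and the numbers $c_i(u)$ can also be computed in polynomial time. It remains to bound the length of the iterates.

A reduced vector $u$ with support $S$ and signs $\varepsilon$ solves, together with a Lagrange multiplier, a linear system with the nonsingular matrix $B_{S,\varepsilon}$ and right-hand side $(A_S^*(y^\delta-Av^t),\|u\|_{\ell_1})$. In Step 1, either $\|u^0\|_{\ell_1}=R_t$, or $u^0$ solves the normal equations on its support. All later iterates of the round have norm $\|u^0\|_{\ell_1}$. Thus each of them is obtained from $(v^t,R_t)$ by at most two linear systems with integer matrices whose determinants are bounded by $2^b$. A common denominator of $(v^t,R_t)$ therefore grows by a factor of at most $2^{2b+2}$ per round. Since $\|v^t\|_{\ell_1}\le\sum_lR_l\le4R_0$, all iterates have polynomial length.
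\end{proof}

\subsection{The stable rank criterion}\label{sec5.3}

\begin{theorem}\label{the5.7}
\textbf{(Main result)} Let $M\le N$. Assume that $\lambda_1(U)>0$ and $\sr(U)\ge403s$ for all $|U|=M$. Then Condition \ref{con5.4} holds with $n=M-2s$. Consequently, for rational $A$ and every rational $y^\delta$, Algorithm \ref{alg2} computes in polynomial time a vector $\widehat x$ with
\[
\|\widehat x\|_{\ell_0}<M-s\quad\text{and}\quad\|A\widehat x-y^\delta\|_Y\le\min_{\|x\|_{\ell_0}\le s}\|Ax-y^\delta\|_Y .
\]
\end{theorem}

\begin{proof}
Since $\sr(U)\le M$, we have $n\ge401s\ge2$. Let $S$ and $h$ be as in Condition \ref{con5.4}, and choose $U\supset S\cup\supp(h)$ with $|U|=M$. Lemma \ref{lem2.2} gives $\lambda_j(S)\le\lambda_{j+2s}(U)$, so
\[
\tau(S)\ge\sum_{j=2s+2}^{M}\frac1{\lambda_j(U)}\ge\frac{\sr(U)-2s-1}{\lambda_1(U)}\ge\frac{400s}{\lambda_1(U)}.
\]
It follows that $\tau(S)\|Ah\|_Y^2\ge400s\|h\|_{\ell_2}^2\ge400\|h\|_{(s)}^2$. Now apply Theorem \ref{the5.6}.
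\end{proof}

\begin{remark}\label{rem5.8}
\textbf{(Convergence rate)} In the setting of Theorem \ref{the5.7}, let $x^\dagger$ be $s$-sparse with $\|Ax^\dagger-y^\delta\|_Y\le\delta$. Then $\|A\widehat x-y^\delta\|_Y\le\delta$, although the algorithm does not use $\delta$. Since $\widehat x-x^\dagger$ is $M$-sparse,
\[
\|\widehat x-x^\dagger\|_{\ell_2}\le2\delta\max_{|U|=M}\lambda_1(U)^{-1/2}.
\]
\end{remark}

For $A=I$ we have $\sr(U)=M$, and \eqref{equ1.4} requires $M\ge s$ for general data. So a threshold of order $s$ is necessary in Theorem \ref{the5.7}. A padding argument shows that the exponent of $s$ cannot be lowered even when $M$ is a large multiple of $s$.

\begin{proposition}\label{pro5.9}
Fix $\epsilon\in(0,1)$ and an integer $L\ge1$. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm solves \eqref{equ1.4} for all integral instances such that $M=Ls\le N$, and $\lambda_1(U)>0$ and $\sr(U)\ge s^{1-\epsilon}$ for all $|U|=M$.
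\end{proposition}

\begin{proof}
Given $q$ subsets of a $p$-element set and an integer $s_0$, it is NP-hard to distinguish the following two cases \cite{BGLR93,ABSS97}: (i) some $s_0$ of the subsets partition the ground set; (ii) no $2Ls_0$ or fewer of them cover it. Adding empty sets, we may assume $q\ge Ls_0$. Let $B\in\{0,1\}^{p\times q}$ be the incidence matrix, and put
\[
A_0=\begin{pmatrix}2qB\\ I\end{pmatrix},\qquad y_0=\begin{pmatrix}2q\mathbf{1}\\ 0\end{pmatrix},\qquad t=(5pq^3)^{\lceil1/\epsilon\rceil}.
\]
Let $A$ be block diagonal with $t$ blocks $A_0$, let $y^\delta$ consist of $t$ copies of $y_0$, and put $s=ts_0$. The eigenvalues of $A^*A$ lie in $[1,5pq^3]$. Hence $\sr(U)\ge M/(5pq^3)\ge s^{1-\epsilon}$ for $|U|=M$.

In case (i), $f_s\le ts_0$. In case (ii), an $M$-sparse vector $x$ has at most $2Ls_0$ nonzero entries in at least $t/2$ blocks. Each such block leaves an element uncovered, so $f(x)\ge2tq^2>ts_0$. A solution of \eqref{equ1.4} thus distinguishes the two cases.
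\end{proof}

\section{Examples}\label{sec6}

We now verify the hypotheses for several classes of operators. The results of this section are analytical; no numerical experiments are reported.

\subsection{Well-conditioned operators and large outlying eigenvalues}\label{sec6.1}

Let $M\le N$, $|U|=M$ and $\lambda_1(U)>0$. The inequality between the harmonic and arithmetic means gives
\[
\sr(U)\ge\frac{M^2\lambda_1(U)}{\tr G_U}\ge\frac{M\lambda_1(U)}{\max_i\|Ae_i\|_Y^2}\ge\frac{M}{\kappa_M}.
\]
Thus Theorem \ref{the5.7} contains \eqref{equ1.5} for least squares, including the version with column norms.

Next, suppose that $A^*A=B^*B+E$, where $B$ has finite restricted condition number $\kappa_M(B)$ and $E$ is positive semidefinite of rank $r<M$. By Weyl's inequalities, $\lambda_{M-r}(U)\le\kappa_M(B)\lambda_1(U)$. Hence \eqref{equ1.7} holds as soon as
\[
M\ge r+403\,s\,\kappa_M(B),
\]
however large $E$ is.

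Finally, let $A^*A=K^*K+aI$ with $a>0$, as in sparse ridge regression. Interlacing gives $\sr(U)\ge M-\mathcal{N}(a)$, where $\mathcal{N}(a)=\tr\left(K^*K(K^*K+aI)^{-1}\right)$ is the effective dimension. So $M\ge\mathcal{N}(a)+403s$ suffices. In this special case $A^*A$ is positive definite on the whole space, and the bound is of the type obtained by sampling in \cite{DLM20}. Theorem \ref{the5.7} needs no such global lower bound.

\subsection{Arbitrarily ill-conditioned operators with a Gaussian dictionary}\label{sec6.2}

\begin{lemma}\label{lem6.1}
Assume that $\|Ah\|_Y\ge\gamma\|h\|_{(s)}$ on $\mathcal{C}_s$ with $\gamma>0$, and that every column of $A$ lies within distance $d$ of a fixed subspace of dimension at most $k$. Let $n=4k\le N$ and $k\gamma^2\ge800d^2$. Then Condition \ref{con5.4} holds, and the hypotheses of Theorem \ref{the4.1} hold whenever $2d^2<2\beta\le\alpha\le k\gamma^2/32$.
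\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the subspace, and let $|S|=4k$. The matrix $E=A_S^*(I-P)A_S$ is positive semidefinite with $\tr E\le4kd^2$, and $G_S-E$ has rank at most $k$. By Weyl's inequality, $\lambda_{k+1}(S)$ is at most the $(2k+1)$th eigenvalue of $E$. Therefore
\[
\lambda_{k+1}(S)\le\frac{\tr E}{2k}\le2d^2,
\]
which proves the second assertion. If $\lambda_1(S)>0$, then $d>0$ and $\tau(S)\ge k/\lambda_{k+1}(S)\ge k/(2d^2)\ge400/\gamma^2$. This proves the first.
\end{proof}

\begin{theorem}\label{the6.2}
There is an absolute constant $C_0$ with the following property. Let $K:\mathbb{R}^p\to Y$ be linear with singular values $\sigma_1\ge\dots\ge\sigma_p\ge0$, let $\Phi\in\mathbb{R}^{p\times N}$ have independent standard Gaussian entries, and let $A=K\Phi$. Put
\[
k=\lceil C_0s\log(eN/s)\rceil,\qquad n=4k,\qquad W=k\sigma_k^2+\sum_{j>k}\sigma_j^2,
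\]
and assume that $n\le N$ and ${\rm rank}\,K\ge k$. With probability at least $1-(s/(eN))^s$, Condition \ref{con5.4} holds, and the hypotheses of Theorem \ref{the4.1} hold with $\alpha=6W$ and $\beta=3W$. On this event, Theorems \ref{the4.1} and \ref{the5.6}(a) apply to all data $y^\delta$ and give vectors with fewer than $4k+s$ nonzero entries.
\end{theorem}

In the excluded cases ${\rm rank}\,A<4k$, so ordinary least squares already has a solution with fewer than $4k$ nonzero entries.

\begin{proof}
By rotation invariance, we may assume that the right singular vectors of $K$ are the coordinate vectors. Let $\Phi_l$ consist of the first $l$ rows of $\Phi$, and put $b_l=\sigma_l^2-\sigma_{l+1}^2\ge0$ with $\sigma_{p+1}=0$. Summation by parts gives
\begin{equation}\label{equ6.1}
\|Ah\|_Y^2=\sum_{l=1}^pb_l\|\Phi_lh\|_{\ell_2}^2,\qquad W=\sum_{l=k}^pl\,b_l>0.
\end{equation}

Let $\mathcal{S}$ be the set of unit vectors in $\mathcal{C}_s$, and let $\omega=\mathbb{E}\sup_{h\in\mathcal{S}}\langle \zeta,h\rangle$, where $\zeta$ is a standard Gaussian vector. The corresponding expectation for the set $\{\|h\|_{\ell_1}\le\sqrt s,\ \|h\|_{\ell_2}\le1\}$ is $\mathcal{O}(\sqrt{s\log(eN/s)})$ \cite{PV13}, and $\mathcal S$ is contained in $12$ times this set. We may therefore fix $C_0\ge6400$ such that $\omega\le\sqrt k/8$.

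Gordon's theorem \cite{G88}, combined with Gaussian concentration, states that with probability at least $1-2e^{-t^2/2}$,
\[
\frac{l}{\sqrt{l+1}}-\omega-t\le\|\Phi_lh\|_{\ell_2}\le\sqrt l+\omega+t\qquad\text{for all }h\in\mathcal{S}.
\]
Take $t=\sqrt l/8$ and sum the failure probabilities over $l\ge k$. Outside an event of probability at most $258e^{-k/128}\le(s/(eN))^s$, we obtain
\begin{equation}\label{equ6.2}
l/4\le\|\Phi_lh\|_{\ell_2}^2\le2l\qquad\text{for all }h\in\mathcal{S}\text{ and }k\le l\le p.
\end{equation}

By \eqref{equ6.1} and \eqref{equ6.2}, $\|Ah\|_Y^2\ge\frac W4\|h\|_{\ell_2}^2\ge\frac{W}{4s}\|h\|_{(s)}^2$ on $\mathcal{C}_s$. Since $e_i\in\mathcal{S}$, the squared distance of $Ae_i$ from the span of the first $k$ left singular vectors of $K$ is
\[
\sum_{j>k}\sigma_j^2\Phi_{ji}^2\le\sum_{l>k}b_l\|\Phi_le_i\|_{\ell_2}^2\le2W.
\]
Put $\gamma^2=W/(4s)$ and $d^2=2W$. Then $k\gamma^2\ge1600W=800d^2$ and $2d^2<6W\le k\gamma^2/32$. Lemma \ref{lem6.1} completes the proof.
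\end{proof}

\begin{remark}\label{rem6.3}
Theorem \ref{the6.2} does not follow from \eqref{equ1.5}. Let $\sigma_j=j^{-a}$ with $a>1$, and fix $U$ with $|U|=M\le\min\{p,N\}$. Choose a unit vector supported in $U$ that is annihilated by $\Phi_{M-1}$ and depends only on $\Phi_{M-1}$. It is independent of the remaining rows, so
\[
\mathbb{E}\lambda_1(U)\le\sum_{j\ge M}\sigma_j^2=\mathcal{O}(M^{1-2a}).
\]
On the other hand, $\|Ae_1\|_Y\ge|\Phi_{11}|$. Hence $\kappa_M/M\to\infty$ in probability as $M\to\infty$, even with column norms in the numerator.
\end{remark}

\section{Conclusion}\label{sec7}

The concave term in $\ell_1^2-\eta\ell_2^2$ regularization turns small restricted eigenvalues into a bound on the support of every local minimizer. With splitting and iteration, the penalty reproduces the optimal $s$-sparse residual under the hypotheses of Theorem \ref{the4.1}. Replacing the concave term by pruning gives an exact algorithm, which runs in polynomial time on rational data when the restricted pseudoinverses have stable rank at least $403s$. For a Gaussian dictionary, the required number of nonzero entries does not depend on the singular values of the forward operator.

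Our hypotheses can fail when a few columns are much closer to dependence than the rest, as neighboring columns may be in deblurring on a fine grid. That case, and the best constant in Theorem \ref{the5.7}, are not settled here.

\end{document}
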